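# On the cost of Gaussian stochastic approximation schemes without a sign condition

Claude

*Autonomous unpublished manuscript*

Linear Robbins–Monro schemes in dimension $d$, with nonrandom matrix gains and Gaussian martingale errors, are studied when the slope is only known to be an invertible matrix. A gain which is consistent for all such slopes exists if and only if the variance function of the errors has unbounded jumps. With Wiener errors, the expected costs at two opposite slopes always add up to at least a multiple of the time. With i.i.d. errors in discrete time, the least worst-case growth exponent of the cost is exactly $1/(1+\frac12+\dots+\frac1d)$, and one gain attains it at every invertible slope. Under a growth condition on the error at opposite slopes, lower bounds on the cost and the mean square error are proved for an arbitrary unbounded variance function. Their exponents are attained for batches of polynomial size.

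cost of a design * Gaussian martingale * harmonic number * lower bound * stochastic approximation * strong consistency * unknown sign

## 1. Introduction

The procedure of Robbins and Monro (1951) needs to be told in which direction to move. Once this is known, the cumulated squared error of its design levels, called the cost, can be kept logarithmic (Lai and Robbins, 1979). Le Breton (1994) gave a complete description of the scalar linear case, in a model with Gaussian martingale errors which contains both discrete and continuous time. Here we determine how much of that description can be saved when the direction is unknown. The answer depends on the dimension and on the jumps of the martingale, so we work with the vector form of the model.

A *clock* is a deterministic càdlàg nondecreasing function $V$ with $V_0=0$ and $V_\infty=+\infty$. Let $m$ be a càdlàg Gaussian martingale in $\mathbb R^d$ with $m_0=0$ and $\mathbb E\,m_tm_t^T=\sigma^2V_tI$, $\sigma>0$. We consider

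$$dY_t=B(\theta-\theta_{t-})\,dV_t+dm_t,\qquad d\theta_t=\gamma_t\,dY_t, \tag{1}$$

started from a given point $\theta_0$. The root $\theta\in\mathbb R^d$ and the invertible $d\times d$ slope $B$ are unknown. Throughout, a *gain* $\gamma$ is a **deterministic** measurable function with values in the real $d\times d$ matrices, such that $\int_0^t\|\gamma\|^2dV<\infty$ for all $t$. The cost, the risk and the mean cost are

$$C_t=\int_0^t|\theta_{s-}-\theta|^2dV_s,\qquad R_t(B)=\sup_{|\theta-\theta_0|\le1}\mathbb E|\theta_t-\theta|^2,\qquad \bar C_t(B)=\sup_{|\theta-\theta_0|\le1}\mathbb E\,C_t .$$

Wiener errors correspond to $V_t=t$. We call $V$ a *batch clock of index* $\alpha\ge0$ if $V_t=\sum_{1\le k\le t}v_k$ with $v_k>0$ and $v_k=k^{\alpha+o(1)}$. Then $Z_k=\theta_k-\theta$ satisfies

$$Z_k=(I-G_kB)Z_{k-1}+G_k\xi_k,\qquad G_k=v_k\gamma_k, \tag{2}$$

where the $\xi_k$ are independent with law $\mathrm N(0,\sigma^2v_k^{-1}I)$. The classical i.i.d. model is $v_k\equiv1$.

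Le Breton takes $d=1$, $B=\beta$ and $\gamma_t=(bV_t)^{-1}$. He assumes that $\sum(\Delta V_s/V_s)^2<\infty$ and that $a=\beta/b$ is positive. For $a>\frac12$ he shows that the error has order $V_t^{-1/2}$ in law and that $C_t/\log V_t\to(\sigma^2/\beta^2)\,a^2/(2a-1)$ almost surely (a.s.). These conclusions are the same for the Wiener clock and for all batch clocks.

Without a sign condition these clocks behave differently. Put

$$H_0=0,\qquad H_d=1+\tfrac12+\dots+\tfrac1d .$$

For the Wiener clock, no gain improves on linear cost at both $B$ and $-B$. For every batch clock, including the i.i.d. one, our main result gives

$$\min_{\gamma}\ \sup_{B\text{ invertible}}\ \limsup_{n\to\infty}\frac{\log\bar C_n(B)}{\log n}=\frac1{H_d}. \tag{3}$$

The exponents for $d=1,2,3,4$ are $1,\frac23,\frac6{11},\frac{12}{25}$. In the i.i.d. model no gain is consistent for all slopes. Nevertheless one gain has risk $n^{-(1-1/d)+o(1)}$ at the times $n=2^j$ for every invertible slope. This exponent is the best possible among gains whose risk is bounded by a power of $n$ not depending on the slope.

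Earlier ways of dispensing with the sign rely on gains computed from the data or on controllers with memory. See Ruppert (1985) for stochastic approximation, and Nussbaum (1983) and Khargonekar et al. (1985) for control. Such procedures, like the adaptive ones of Wei (1987), are not of the form (1), and our lower bounds do not apply to them. Stabilization of a known system by memoryless time-varying feedback is the problem of Brockett (1999). For linear methods with a positive definite slope, limits on speed and on noise amplification are studied by Van Scoy and Lessard (2021), Mohammadi et al. (2022) and Wu et al. (2024). We know of no earlier determination of the optimal risk or cost of (1) over all invertible slopes.

Three ideas in the construction come from elsewhere.

- Two steps of opposite signs can contract at second order. Shugart and Altschuler (2025) use this for gradient descent-ascent.
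- Lie brackets and polynomial approximation can steer a whole family of systems at once, as in Li and Khaneja (2006).
- One can push uncertainty reversibly into one coordinate and then reset that coordinate. This is the principle of algorithmic cooling (Boykin et al., 2002).

Section 2 contains inequalities for second moment matrices, followed by the construction of the gains. The theorems on consistency, risk and cost are given in Section 3.

## 2. Preliminaries and auxiliary results

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, $e_a$ for the basis vectors, and $E_{ab}=e_ae_b^T$. Integrals $\int_s^t$ are over $]s,t]$, and

$$J_t=\max\Big(1,\sup_{s\le t}\Delta V_s\Big).$$

Let $\Psi_B(t,s)$ be the transition matrix of $dz=-\gamma Bz_-\,dV$. The variation of constants formula and the backward equation (see Gill and Johansen, 1990) read

$$Z_t=\Psi_B(t,s)Z_s+\int_s^t\Psi_B(t,r)\gamma_r\,dm_r,\qquad I=\Psi_B(t,s)+\int_s^t\Psi_B(t,r)\gamma_rB\,dV_r, \tag{4}$$

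where $Z_t=\theta_t-\theta$.

We begin with scalar slopes $\beta I$ and $\sigma=1$. Fix a gain and a positive definite matrix $M_0$, and set

$$M^\beta_t=\Psi_{\beta I}(t,0)M_0\Psi_{\beta I}(t,0)^T+\int_0^t\Psi_{\beta I}(t,r)\gamma_r\gamma_r^T\Psi_{\beta I}(t,r)^T\,dV_r .$$

This is the second moment matrix of the error when the initial error is independent of $m$ and has second moment $M_0$. We write $M=M^1$, with eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_d(t)$. The first lemma is the usual information bound.

**Lemma 1.** *The matrices $M_t^\beta$ are positive definite and, for $s\le t$,*

$$(M_t^\beta)^{-1}\preceq(M_s^\beta)^{-1}+\beta^2(V_t-V_s)I. \tag{5}$$

*In particular, for every $j$,*

$$\frac1{\lambda_j(t)}\le\frac1{\lambda_j(t-)}+\Delta V_t,\qquad \log\frac{\lambda_j(s)}{\lambda_j(t)}\le\int_s^t\lambda_j(r-)\,dV_r. \tag{6}$$

**Proof.** Suppose that $M_s^\beta$ is positive definite and call $A$ the right side of (5). The second identity in (4) and the Cauchy–Schwarz inequality give $(x^Ty)^2\le(x^TM^\beta_tx)(y^TAy)$ for all $x,y$. Taking $y=A^{-1}x$ yields $M_t^\beta\succeq A^{-1}$. Apply this first with $s=0$, then with any $s$.

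By the min-max principle, $1/\lambda_j(t)\le1/\lambda_j(s)+V_t-V_s$. Letting $s\uparrow t$ gives the first part of (6). The same inequality gives $\log(\lambda_j(s)/\lambda_j(t))\le\lambda_j(s)(V_t-V_s)$. Sum this over a partition of $[s,t]$ and let the mesh tend to zero. Dominated convergence gives the second part. □

Fix $\kappa\ge1$. We call a time $r>0$ *hot* if $\lambda_1(r)\Delta V_r>1/(4\kappa^2)$. A bounded interval contains only finitely many hot times. The next lemma says that only at such times can the volume of the error decrease for both slopes $I$ and $-\kappa I$.

**Lemma 2.** *Let $\Phi_t=\log\det M_t+\kappa^{-1}\log\det M_t^{-\kappa}$. If $]s,t]$ contains no hot time, then $\Phi_t\ge\Phi_s$.*

**Proof.** On bounded intervals $M^\beta$ has finite variation and, by (5), stays in a compact set of positive definite matrices. Its continuous part has differential

$$(-\beta\gamma M^\beta-\beta M^\beta\gamma^T+\gamma\gamma^T)\,dV^c .$$

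So the continuous part of $\log\det M^\beta$ has differential at least $-2\beta\operatorname{tr}\gamma\,dV^c$. These terms cancel in $\Phi$, whose continuous part is therefore nondecreasing.

Let $r$ be a jump time which is not hot, and put $G=\gamma_r\Delta V_r$. We have

$$M_r^\beta=(I-\beta G)M_{r-}^\beta(I-\beta G)^T+GG^T/\Delta V_r .$$

With $\beta=1$ this shows that $\|G\|^2\le\lambda_1(r)\Delta V_r\le1/(4\kappa^2)$. By concavity of $\log\det$,

$$\log\det M_{r-}+2\log\det(I-G)=\log\det\Big(M_r-\frac{GG^T}{\Delta V_r}\Big)\le\log\det M_r-4\kappa^2\|G\|_2^2 .$$

Also $\Delta\log\det M^{-\kappa}_r\ge2\log\det(I+\kappa G)$. For $\|A\|\le\frac12$ the logarithmic series gives $|\log\det(I+A)-\operatorname{tr}A|\le\|A\|_2^2$. Hence

$$\Delta\Phi_r\ge(4\kappa^2-2-2\kappa)\|G\|_2^2\ge0. \qquad\square$$

The harmonic number comes from combining the two lemmas.

**Proposition 1.** *For $t>0$ put*

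$$Q_t=1+\int_0^t\lambda_1(r-)\,dV_r,\qquad \omega_t=\frac1\kappa\sup_{r,s\le t}\log\frac{\det M_s^{-\kappa}}{\det M_r^{-\kappa}} .$$

*There is $c>0$, depending only on $d$, $\kappa$ and $M_0$, such that for every clock, every gain and every $t$,*

$$\det M_t\ge c\,e^{-\omega_t}J_t^{-1}(1+V_t)^{-(d-1)}, \tag{7}$$

$$Q_t^{H_d}\ge c\,e^{-\omega_t}\,V_t/J_t . \tag{8}$$

**Proof.** We drop the index $t$ from $J,Q,\omega$. The terms $O(1)$ depend only on $d,\kappa,M_0$. Set

$$x_j(s)=-\log\lambda_j(s),\qquad T_i(s)=\sum_{j\ge i}x_j(s),\qquad T_i^*=\sup_{s\le t}T_i(s),$$

with $T_{d+1}=T^*_{d+1}=0$. By (5), $x_j(s)\le\log(1+V_t)+O(1)$ for $s\le t$, so these suprema are finite.

*Step 1.* Given $s\le t$, let $r$ be the last hot time in $]0,s]$, or $r=0$ if there is none. In both cases $x_1(r)\le\log J+O(1)$. Lemma 2 gives $T_1(s)\le T_1(r)+\omega$. Therefore

$$T_1^*\le T_2^*+\log J+\omega+O(1). \tag{9}$$

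Since $T_2^*\le(d-1)\log(1+V_t)+O(1)$, this proves (7).

*Step 2.* We show that, for $2\le i\le d$,

$$T_i^*\le\max\Big\{T_{i+1}^*+\log J,\ \ \frac{T_1^*+(i-1)(T_{i+1}^*+\log Q)}{i}\Big\}+O(1). \tag{10}$$

Given $s\le t$, let $r$ be the supremum of the set of $u\in\,]0,s]$ with $\lambda_i(u-)>\lambda_1(u-)/Q$. Put $r=0$ if this set is empty. For $u\in\,]r,s]$ and $j\ge i$ we have $\lambda_j(u-)\le\lambda_1(u-)/Q$. So (6) and the definition of $Q$ give

$$T_i(s)\le T_i(r)+d .$$

It remains to bound $T_i(r)$. There are three cases.

If $r=0$, then $T_i(r)\le T_{i+1}^*+O(1)$.

If $r>0$ and $\lambda_i(r-)\Delta V_r\ge1$, then (6) gives $1/\lambda_i(r)\le2J$. Thus $T_i(r)\le T_{i+1}^*+\log 2J$.

If $r>0$ and $\lambda_i(r-)\Delta V_r<1$, then (6) gives $T_i(r)\le T_i(r-)+d$. By left continuity, $\lambda_i(r-)\ge\lambda_1(r-)/Q$. Hence, for every $j<i$,

$$x_j(r-)\ge x_i(r-)-\log Q\ge T_i(r-)-T_{i+1}^*-\log Q .$$

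Adding these $i-1$ inequalities to $T_i(r-)$, we obtain

$$T_1^*\ge T_1(r-)\ge i\,T_i(r-)-(i-1)(T_{i+1}^*+\log Q).$$

This completes the proof of (10).

*Step 3.* Put $y_i=(T_1^*-T_{i+1}^*)/i$. Then (9) and (10) become $y_1\le\log J+\omega+O(1)$ and

$$y_i\le\max\Big\{\frac{(i-1)y_{i-1}+\log J}{i},\ \ y_{i-1}+\frac{\log Q}{i}\Big\}+O(1).$$

As $\omega\ge0$ and $Q\ge1$, induction gives

$$y_i\le\log J+\omega+(H_i-1)\log Q+O(1).$$

For all $s\le t$ we have $\lambda_1(s)\ge(\det M_s)^{1/d}\ge e^{-y_d}$. Thus $Q\ge V_te^{-y_d}\ge c\,e^{-\omega}V_tJ^{-1}Q^{1-H_d}$, which is (8). □

We turn to the construction. The first task is to deform the error in a prescribed volume preserving way, without knowing the slope.

Fix $2\le i\le d$. Consider polynomial functions of a $d\times i$ matrix $A$ with values in the $i\times i$ matrices, equipped with the pointwise commutator. Let $\mathfrak g_i$ be the real Lie algebra generated by the functions $A\mapsto GA$, where $G$ ranges over the $i\times d$ matrices.

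**Lemma 3.** *Let $K$ be a compact set of $d\times i$ matrices of rank $i$, and let $\eta>0$. There is a real polynomial $p$ such that $|p(A)-1|\le\eta$ on $K$ and $A\mapsto p(A)D$ belongs to $\mathfrak g_i$ for every diagonal matrix $D$ of trace zero.*

**Proof.** View the rows $f_1,\dots,f_d$ of $A$ as linear forms on $\mathbb R^i$, and write $u\otimes f$ for the map $x\mapsto f(x)u$. For a constant vector $u$, the function $u\otimes f_j$ is one of the generators. Moreover

$$[u\otimes f,\ u'\otimes f']=f(u')\,u\otimes f'-f'(u)\,u'\otimes f .$$

For a set $S$ of $k+1$ row indices, put $\mu_S(z_0,\dots,z_k)=\det(f_j(z_l))_{j\in S,\,0\le l\le k}$. We claim that, for $1\le k\le i-1$ and constant vectors $u,u_2,\dots,u_k$,

$$u\otimes\mu_S(\,\cdot\,,u_k,\dots,u_2,u)\in\mathfrak g_i . \tag{11}$$

For $k=1$ and $S=\{j<j'\}$ this function is $[u\otimes f_{j'},u\otimes f_j]$.

For the induction step let $S=\{j_0<\dots<j_{k+1}\}$ and $w_l=\mu_{S\setminus\{j_l\}}(\,\cdot\,,u_k,\dots,u_2,u)$. Expansion of determinants along their first column gives

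$$\sum_l(-1)^l[u\otimes w_l,\ u_{k+1}\otimes f_{j_l}](x)=\mu_S(x,u_{k+1},\dots,u_2,u)\,u-\mu_S(u,x,u_k,\dots,u_2,u)\,u_{k+1}.$$

The last determinant has two equal columns. This proves (11).

Let $a\ne b$. In (11) take $k=i-1$, $u=e_a$, and let $u_2,\dots,u_{i-1}$ be the basis vectors other than $e_a,e_b$. We find that $\mu E_{ab}\in\mathfrak g_i$ for every $i\times i$ minor $\mu$ of $A$.

Let $g=\sum\mu^2$ be the sum of the squares of these minors; it is positive on $K$. Put $D_{ab}=E_{aa}-E_{bb}$. The relations

$$\sum_\mu[g^l\mu E_{ab},\ \mu E_{ba}]=g^{l+1}D_{ab},\qquad[gD_{ab},\ g^l\mu E_{ab}]=2g^{l+1}\mu E_{ab}$$

show by induction that $g^lD_{ab}\in\mathfrak g_i$ for all $l\ge1$. Take $p=1-(1-g/\max_Kg)^l$ with $l$ large. □

**Lemma 4.** *Let $X\in\mathfrak g_i$, let $K$ be compact and let $\nu\ge1$ be an integer. There are $q$ and $c$ such that, for every $h\in\,]0,1]$, one can find $i\times d$ matrices $G_1,\dots,G_q$ of norm at most $c$ with*

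$$\sup_{A\in K}\big\|e^{-G_qA}\cdots e^{-G_1A}-e^{hX(A)}\big\|\le c\,h^\nu .$$

**Proof.** We use the following form of Chow's theorem (Folland and Stein, 1982, Lemma 1.40). In a stratified nilpotent Lie group, every element $x$ is a product of a fixed number of exponentials of elements of the first layer. The homogeneous norms of the factors are at most a constant times that of $x$.

Write $X(A)=\sum_{k\le k_0}X_k(A)$. Here $X_k$ is a homogeneous element of degree $k$ of the free Lie algebra over the space of $i\times d$ matrices, evaluated through $G\mapsto-GA$. Put $\tau=h^{1/k_0}$ and $c_k=h\tau^{-k}\in\,]0,1]$.

In the free nilpotent group of step $k_0\nu$, the elements $\exp(\sum c_kX_k)$ stay in a compact set as $h$ varies. They can therefore be written $\exp G_q'\cdots\exp G_1'$, with $q$ fixed and the $G_j'$ bounded. It follows that the entire functions

$$z\mapsto e^{-zG_q'A}\cdots e^{-zG_1'A}\qquad\text{and}\qquad z\mapsto\exp\Big(\sum_kc_kz^kX_k(A)\Big)$$

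have the same Taylor coefficients up to order $k_0\nu$. They are bounded on $|z|\le2$, uniformly in $h$ and $A\in K$. At $z=\tau$ they thus differ by $O(\tau^{k_0\nu})=O(h^\nu)$. Take $G_j=\tau G_j'$. □

A *profile* is a sequence $0=a_1\le a_2\le\dots\le a_{d+1}=1$. We attach to it

$$\bar a_0=0,\qquad\bar a_i=\frac{a_1+\dots+a_i}{i},\qquad\chi(a)=\max_{1\le i\le d}(a_{i+1}-\bar a_i).$$

The next proposition builds a block of $N$ steps. Its plan, for errors of unit variance, is as follows. Starting from variances $N^{-\bar a_d}$ in all coordinates, we deform the error until coordinate $i$ has variance $N^{-a_i}$. We reset the first coordinate and undo the deformation. This is done once for each coordinate, and then the scheme rests.

For matrices $G_1,\dots,G_N$ and $0\le l\le k\le N$, write

$$\Pi(k,l)=(I-G_kB)\cdots(I-G_{l+1}B),\qquad U_k=N^{-\bar a_d}\|\Pi(k,0)\|^2+\sum_{l=1}^k\|\Pi(k,l)G_l\|^2 ,$$

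with $\Pi(k,k)=I$.

**Proposition 2.** *Let $a$ be a strictly increasing profile, $K$ a compact set of invertible matrices, and $\varepsilon>0$. For all large $N$ there are $G_1,\dots,G_N$ such that, for every $B\in K$,*

$$\|\Pi(N,0)\|\le\varepsilon,\qquad U_N\le N^{-\bar a_d+\varepsilon},\qquad\max_{k\le N}U_k\le N^{\varepsilon},\qquad\sum_{k=0}^NU_k\le N^{\chi(a)+\varepsilon}. \tag{12}$$

**Proof.** Put $\delta=\min_{i\le d}(a_{i+1}-a_i)$, $\eta=\min(\delta,\varepsilon)/7$ and $L=\lceil N^\eta\rceil$. The constants in $O(\cdot)$ do not depend on $N$ or on $B\in K$. Let $\mathcal E_i$ be the span of $e_1,\dots,e_i$.

The steps are grouped into *words*. In a word of *level* $i$, all the matrices $G_l$ have range in $\mathcal E_i$. Such steps leave $\mathcal E_i$ invariant and do not change the last $d-i$ coordinates.

*Step 1: words of level $i\ge2$.* Let $A$ consist of the first $i$ columns of $B$. Lemma 3 provides $p_i=p_i(A)$ with $|p_i-1|\le\eta/d$ for $B\in K$. Set

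$$D_i=\operatorname{diag}\Big(\frac1{i-1},\dots,\frac1{i-1},-1\Big),\qquad h_i=\frac{(a_i-\bar a_i)\log N}{2L},\qquad n_i=\lceil N^{a_i}\rceil .$$

Apply Lemma 4 to $\pm p_iD_i$ with $h=h_i$ and $\nu\ge2/\eta$, so that the error is $O(N^{-1})$. Replace each factor $e^{-GA}$ by $n_i$ steps whose matrix is $G/n_i$, completed by $d-i$ zero rows. Since $(I-GA/n_i)^{n_i}=e^{-GA}+O(1/n_i)$, we get a *forward* and a *backward* word with transition matrices

$$\begin{pmatrix}e^{\pm h_ip_iD_i}+O(N^{-a_i})&O(1)\\0&I\end{pmatrix}. \tag{13}$$

Each has $O(N^{a_i})$ steps, with $\|G_l\|=O(N^{-a_i})$. All partial products inside such a word are therefore $O(1)$.

*Step 2: the word of level 1.* Choose $\vartheta>0$ with $\vartheta\|B\|\le1$ on $K$. A *sweep* consists of the pairs of steps $\vartheta E_{1j},-\vartheta E_{1j}$ for $j=1,\dots,d$. Its transition matrix $P$ agrees with $I$ outside the first row, and

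$$0\le P_{11}=\prod_j(1-\vartheta^2B_{j1}^2)\le\rho_0<1 .$$

The bound $\rho_0$ is uniform on $K$, because the first column of $B$ is bounded away from zero. So the powers of $P$ are bounded.

The word of level 1 consists of $L$ sweeps. Its transition matrix $P^L$ has first row $(O(\rho_0^L),O(1),\dots,O(1))$. Again all partial products are $O(1)$, and $\|G_l\|=O(1)=O(N^{-a_1})$.

*Step 3: the block.* A *cycle* consists of three parts:

1. $L$ forward words of each of the levels $d,d-1,\dots,2$, in this order;
2. the word of level 1;
3. $L$ backward words of each of the levels $2,\dots,d$, in this order.

We run $d$ cycles, repeating the construction with the coordinates relabelled so that each of them is the first one once. There are $O(N^\eta)$ words in all, and $O(N^{a_i+\eta})$ steps of level $i$. Since $a_d+\eta<1$, they fit into $N$ steps. The remaining $G_k$ are zero.

*Step 4: rescaling.* To the ends of the words we attach diagonal matrices $F$, which depend on $B$ and serve only in the analysis. Initially $F=N^{-\bar a_d/2}I$. A word (13) multiplies $F$ by $\operatorname{diag}(e^{\pm h_ip_iD_i},I)$, and the word of level 1 leaves $F$ unchanged. After each cycle $F$ is back at its initial scalar value. We describe one cycle, in its own labelling.

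Note that $a_i-\bar a_i=(i-1)(\bar a_i-\bar a_{i-1})$. If all the $p_i$ were equal to 1, then after the forward words of level $i$ we would have

$$F=\operatorname{diag}\big(N^{-\bar a_{i-1}/2},\dots,N^{-\bar a_{i-1}/2},\ N^{-a_i/2},\dots,N^{-a_d/2}\big).$$

The true $p_i$ change each entry by a factor between $N^{-\eta}$ and $N^\eta$. Hence, at both ends of any word of level $i\ge1$,

$$\|F\|\le N^{-\bar a_{i-1}/2+\eta},\qquad F_{jj}\ge N^{-a_i/2-\eta}\ \ (j\le i),\qquad F_{jj}\le N^{-a_{i+1}/2+\eta}\ \ (j>i). \tag{14}$$

Let $W$ be the transition matrix of a word, and let $F,F'$ be the matrices at its beginning and its end. For $i\ge2$, (13) and (14) give

$$F'^{-1}WF=I+O(N^{-a_i/2+2\eta})+O(N^{-(a_{i+1}-a_i)/2+2\eta})=I+O(N^{-\delta/2+2\eta}).$$

For $i=1$, Step 2 and (14) give $F'^{-1}WF=I-E_{11}+O(N^{-\delta/2+2\eta})$.

There are $O(N^\eta)$ words and $3\eta<\delta/2$. So every product of consecutive rescaled matrices $F'^{-1}WF$ is $O(1)$. The product over the whole block is

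$$\Pi(N,0)=\prod_{j=1}^d(I-E_{jj})+O(N^{-\delta/2+3\eta})=o(1).$$

This is the first inequality in (12).

*Step 5: the errors.* Let step $l$ belong to a word of level $i$ which ends at step $k'$ with the matrix $F'$. The matrix $\Pi(k',l)G_l$ has range in $\mathcal E_i$ and norm $O(N^{-a_i})$. By (14),

$$\|F'^{-1}\Pi(k',l)G_l\|^2=O(N^{-a_i+2\eta}).$$

The sum of these quantities over all the steps of the block is $O(N^{3\eta})$.

Now let $k$ lie in a word of level $i$ which begins with the matrix $F$. By Step 4, the initial term and the earlier words contribute $O(N^{3\eta}\|F\|^2)$ to $U_k$. The current word contributes $O(N^{-a_i+\eta})$. Thus

$$U_k=O(N^{-\bar a_{i-1}+5\eta}).$$

For $k=0$, and after the last word, we have in the same way $U_k=O(N^{-\bar a_d+3\eta})$. Counting the steps of each level,

$$\sum_{k=0}^NU_k=O\Big(\sum_{i=1}^dN^{a_i-\bar a_{i-1}+6\eta}+N^{1-\bar a_d+3\eta}\Big)=O(N^{\chi(a)+6\eta}).$$

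Since $6\eta<\varepsilon$, the other three inequalities in (12) follow. □

**Proposition 3.** *Let $V$ be a batch clock of index $\alpha$ and let $a$ be any profile. There is a gain such that, for every invertible $B$, $\Psi_B(2^j,0)\to0$ and*

$$R_n(B)\le n^{-\alpha-\bar a_d+o(1)}\ \text{ along } n=2^j,\qquad R_n(B)\le n^{-\alpha+o(1)},\qquad\bar C_n(B)\le n^{\chi(a)+o(1)} .$$

**Proof.** Choose strictly increasing profiles $a^{(l)}\to a$, and let $K_l=\{B:\|B\|\le l,\ \|B^{-1}\|\le l\}$. Let $l(j)\to\infty$ so slowly that, for large $j$, Proposition 2 applies with $N=2^j$ to $a^{(l(j))}$, $K_{l(j)}$ and $\varepsilon=1/l(j)$. Use its matrices at the steps $N+1,\dots,2N$ of (2). At the finitely many steps left over, put $G_k=0$.

Fix $B$. It belongs to $K_{l(j)}$ for large $j$. In the block with $N=2^j$ the batch sizes are $N^{\alpha+o(1)}$, uniformly. So, with the notation of that block,

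$$R_{N+k}\le\|\Pi(k,0)\|^2R_N+N^{-\alpha+o(1)}\sum_{l\le k}\|\Pi(k,l)G_l\|^2,\qquad0\le k\le N .$$

For $k=N$, (12) gives $R_{2N}\le o(1)R_N+N^{-\alpha-\bar a_d+o(1)}$. Hence $2^{jb}R_{2^j}$ is bounded for each $b<\alpha+\bar a_d$. This is the first bound.

It follows that $R_{N+k}\le N^{-\alpha+o(1)}U_k$, uniformly in $k$. With (12) this gives the second bound. It also shows that the mean cost of the block is at most $N^{\chi(a)+o(1)}$. Since $\chi(a)\ge1-\bar a_d>0$, summing over the blocks gives the third bound. Finally $\Psi_B(2^j,0)\to0$ by the first inequality in (12). □

## 3. Main results

We first reduce a general slope to a scalar one. Fix an invertible $B$. When the slope is $\beta B$, the process $\sigma^{-1}BZ$ is the error of a scheme with slope $\beta I$, gain $B\gamma$ and $\sigma=1$. In this section $M^\beta$ refers to that scheme, with $M_0=\sigma^{-2}BB^T$. Averaging over $\theta-\theta_0\in\{e_1,\dots,e_d\}$ shows that

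$$\operatorname{tr}M_t^\beta\asymp R_t(\beta B),\qquad\int_0^t\operatorname{tr}M^\beta_{s-}\,dV_s\asymp\bar C_t(\beta B), \tag{15}$$

with constants depending only on $d$, $B$ and $\sigma$.

**Theorem 1.** *For any clock the following assertions are equivalent.*

(i) *The jumps of $V$ are unbounded.*

(ii) *There is a gain such that $\theta_t\to\theta$ a.s. for every $\theta$ and every invertible slope.*

(iii) *There are a gain and an invertible $B$ such that $\theta_t\to\theta$ in probability for every $\theta$, under both slopes $B$ and $-B$.*

*Moreover, if $V$ is continuous and $B$ is invertible, there is $c>0$ such that, for all gains and all $t$,*

$$R_t(B)+R_t(-B)\ge c,\qquad\bar C_t(B)+\bar C_t(-B)\ge cV_t .$$

**Proof.** Clearly (ii) implies (iii).

Assume (iii). Since the errors are Gaussian, $R_t(\pm B)\to0$. So, with $\kappa=1$, we have $\Phi_t\to-\infty$. If the jumps were bounded, there would be no large hot times, contradicting Lemma 2. Thus (i) holds.

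Assume (i). Choose times $t_1<t_2<\cdots$ with $\Delta V_{t_k}\ge4^k$. Put $\gamma_{t_k}=G_k/\Delta V_{t_k}$, and $\gamma=0$ elsewhere. Along these times (2) holds, with $\sum|\xi_k|<\infty$ a.s.

Group the steps into rounds of length $2d^2$. In round $n$ use the pairs $n^{-1/2}E_{ab},\,-n^{-1/2}E_{ab}$ for all $(a,b)$. Since $\sum_{a,b}E_{ab}BE_{ab}=B^T$, the transition matrix of the round is

$$\prod_{a,b}\big(I-n^{-1}E_{ab}BE_{ab}B\big)=I-n^{-1}B^TB+O(n^{-2}).$$

Its norm is at most $1-c_B/n$ for large $n$, where $c_B>0$. The norm $z_n$ of the error after round $n$ therefore satisfies $z_n\le(1-c_B/n)z_{n-1}+\zeta_n$. Here $\zeta_n$ is a constant times the sum of the $|\xi_k|$ in the round, so $\sum\zeta_n<\infty$ a.s. Hence $z_n\to0$ a.s. Within round $n$ the error is $O(z_{n-1}+\zeta_n)$, and (ii) follows.

If $V$ is continuous there are no hot times. Then $\det M_t\det M_t^{\beta}\ge(\det M_0)^2$ for $\beta=-1$, and the last assertion follows from (15). □

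A lower bound at a given slope $B$ has to exclude gains tuned to $B$. It is enough to ask that they do not diverge too fast at the slopes $-\kappa B$. Put

$$\rho(B)=\limsup_{t\to\infty}\frac{\log^+R_t(B)}{\log V_t},$$

and consider the condition

$$(\mathrm T_B)\qquad\liminf_{\kappa\to+\infty}\ \rho(-\kappa B)/\kappa=0 .$$

It holds for every $B$ as soon as $\rho$ is bounded over the invertible slopes.

By (5) and (15), there is a constant $c_\kappa$, independent of the gain and of $t$, such that

$$\omega_t\le\frac d\kappa\Big(\log(1+V_t)+\log^+\sup_{s\le t}R_s(-\kappa B)\Big)+c_\kappa . \tag{16}$$

So, under $(\mathrm T_B)$, for each $\varepsilon>0$ one can fix $\kappa$ such that

$$e^{\omega_t}\le V_t^\varepsilon\quad\text{for all large }t. \tag{17}$$

**Theorem 2.** (i) *Let $V$ be any clock, let $B$ be invertible and let the gain satisfy $(\mathrm T_B)$. Then*

$$R_t(B)\ge J_t^{-1/d}\,V_t^{-(1-1/d)-o(1)}\qquad\text{as }t\to\infty .$$

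*Moreover $R_t(B)\ge J_t^{-1}V_t^{-o(1)}$ along some sequence of times tending to infinity.*

(ii) *For a batch clock of index $\alpha$, one gain attains both bounds at every invertible $B$:*

$$\liminf_{n\to\infty}\frac{\log R_n(B)}{\log n}=-\alpha-1+\frac1d,\qquad\limsup_{n\to\infty}\frac{\log R_n(B)}{\log n}=-\alpha .$$

*The lower limit is reached along $n=2^j$.*

**Proof.** The first bound follows from (7), (15), (17) and $\operatorname{tr}M_t\ge(\det M_t)^{1/d}$.

If, for some $\kappa$, there are arbitrarily large hot times, then $J_tR_t(B)$ is bounded away from zero along them. Otherwise, for every $\kappa$, Lemma 2 shows that $e^{\omega_t}\det M_t$ is bounded away from zero. Then (17) gives $R_t(B)\ge V_t^{-o(1)}$. As $J_t\ge1$, the second bound holds in both cases.

For (ii), use Proposition 3 with the profile $(0,1,\dots,1)$, for which $\bar a_d=1-1/d$. This gain has $\rho\equiv0$, so (i) applies to it. It remains to note that $J_n=n^{\alpha+o(1)}$ and $V_n=n^{1+\alpha+o(1)}$. □

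We come to the cost.

**Theorem 3.** (i) *Let $V$ be any clock, let $B$ be invertible and let the gain satisfy $(\mathrm T_B)$. Then*

$$\bar C_t(B)\ge(V_t/J_t)^{1/H_d}\,V_t^{-o(1)}\qquad\text{as }t\to\infty .$$

(ii) *Let $V$ be a batch clock, let $B$ be invertible and let $\varepsilon>0$. There are $\kappa\ge1$ and $n_0$ such that, for all $n\ge n_0$ and all gains,*

$$\max\{\bar C_n(B),\ \bar C_n(-\kappa B)\}\ge n^{1/H_d-\varepsilon}.$$

(iii) *For a batch clock of index $\alpha$ there is one gain such that, for every invertible $B$ and every $\theta$,*

$$\lim_{n\to\infty}\frac{\log\bar C_n(B)}{\log n}=\frac1{H_d}\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\log C_n}{\log n}=\frac1{H_d}\quad a.s.$$

*If $\alpha>0$, this gain also gives $\theta_n\to\theta$ a.s.*

*In particular* (3) *holds for every batch clock.*

**Proof.** By (15), $Q_t=O(1+\bar C_t(B))$. Also $\bar C_t(B)$ is nondecreasing and eventually positive. So (i) follows from (8) and (17).

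For (ii) we may assume that $\bar C_n(-\kappa B)\le n$. Then $v_{k+1}R_k(-\kappa B)\le n$ for $k<n$. By (16),

$$\omega_{n-1}\le\frac d\kappa\,(2+\alpha+o(1))\log n,$$

uniformly over such gains. Choose $\kappa>d(2+\alpha)/\varepsilon$ and apply (8) at time $n-1$, where $V_{n-1}/J_{n-1}=n^{1+o(1)}$.

For (iii), use Proposition 3 with the profile

$$a_i=H_{i-1}/H_d,\qquad1\le i\le d+1 .$$

Since $H_0+\dots+H_{i-1}=i(H_i-1)$, we have $\bar a_i=(H_i-1)/H_d$ for $1\le i\le d$. Thus $a_{i+1}-\bar a_i=1/H_d$ for each such $i$, and $\chi(a)=1/H_d$. This gain has $\rho\equiv0$, so (i) applies and the limit for $\bar C_n(B)$ follows.

If $\alpha>0$, the Gaussian vectors $Z_n$ satisfy $\mathbb E|Z_n|^2\le n^{-\alpha+o(1)}$. Their moments of a high enough order are then summable, so $Z_n\to0$ a.s.

It remains to treat $C_n$. As it is nondecreasing, we need only consider $n=2^j$. Markov's inequality and the Borel–Cantelli lemma give $C_n\le n^{1/H_d+o(1)}$ a.s.

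For the converse, let $\Sigma_n$ be the covariance matrix of $Z_n$, and put $S_n=\sum_{k\le n}v_k\operatorname{tr}\Sigma_{k-1}$. Choose $n_1$ with $\|\Psi_B(n_1,0)\|<1$. If $x^T\Sigma_{n_1}x=0$, then (4) gives $x^T\Psi_B(n_1,0)=x^T$, so $x=0$. Thus $\Sigma_{n_1}$ is positive definite. For some $c>0$ and all $n\ge n_1$ we get

$$\Sigma_n\succeq\Psi_B(n,n_1)\Sigma_{n_1}\Psi_B(n,n_1)^T\succeq c\,\Psi_B(n,0)\Psi_B(n,0)^T .$$

Consequently $\bar C_n(B)=O(S_n)$, and $S_n\ge n^{1/H_d-o(1)}$.

Now $C_n$ is the squared norm of a Gaussian vector whose covariance has trace $S_n$. Diagonalizing this covariance gives $\mathbb E\,e^{-uC_n}\le(1+2uS_n)^{-1/2}$ for $u>0$. With $n=2^j$ and $u=j^4/S_n$ we obtain

$$P(C_n\le j^{-4}S_n)\le e\,j^{-2}.$$

The Borel–Cantelli lemma completes the proof. □

**Remark.** (a) In $(\mathrm T_B)$ it would not be enough to require a finite lower limit. For $d=1$ and $V_t=[t]$, the gain $(bV_t)^{-1}$ with $a=\beta/b>\frac12$ has risk $O(1/n)$ and logarithmic cost at $\beta$, while $\rho(-\kappa\beta)\le2a\kappa$.

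(b) For a batch clock, suppose that the supremum over $B$ in (3) is finite for some gain. Then $\rho$ is bounded, because $v_{n+1}R_n\le\bar C_{n+1}$. By Theorem 3(i), this gain cannot beat the exponent $1/H_d$ even at a single slope, or along a subsequence. By Theorem 3(ii), letting the gain depend on the horizon does not lower the worst-case exponent either.

(c) Measured by the amount $V_n$ of observation, the optimal cost is $V_n^{1/((1+\alpha)H_d)+o(1)}$. Larger batches and higher dimension both lower the exponent, but no batch clock restores the logarithmic cost.

(d) Only the exponents are determined here. The terms $o(1)$ are not uniform in $B$, and the exact size of the subpolynomial factors is left open.
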